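\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\RL}{\mathrm{RL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Test}{\mathrm{Test}}

\title{Tight Approximability of Littlestone's Dimension \\ for Classes of Bounded VC Dimension via Chaining}
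\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under standard hypotheses, Littlestone's Dimension of an explicitly given concept class has no polynomial-time $o(\log n)$-approximation~\cite{Man23}. That result uses classes of large VC Dimension. We determine what happens when the VC Dimension is bounded.

For every fixed bound on the VC Dimension, we give a polynomial-time approximation scheme for the optimal \emph{randomized} mistake bound, together with a polynomial-time learner that comes within a factor $1+\eps$ of that bound. This yields a $(2+\eps)$-approximation for Littlestone's Dimension and an efficient \emph{deterministic} learner that makes at most $2+\eps$ times the optimal number of mistakes. The factor $2$ is tight for both tasks. On classes whose VC Dimension is bounded by a function of $\eps$, a $(2-\eps)$-approximation would imply $\mathrm{FPT}=\mathrm{W}[1]$, and a $(2-\eps)$-optimal deterministic learner would imply $\mathrm{W}[1]\subseteq\mathrm{FPT/poly}$. For bounded VC Dimension, this settles the question of whether efficient, approximately optimal online learners exist~\cite{FL98,MR17,Man23}.
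\end{abstract}

\section{Introduction}

Littlestone's Dimension of a concept class $\C\subseteq\{0,1\}^X$ is the smallest worst-case number of mistakes that a deterministic online learner can guarantee on $\C$~\cite{Lit88}. Its randomized counterpart is the smallest expected number~\cite{FHMM23}. Suppose that $\C$ is handed to us as a binary matrix with $n$ entries. We would like to compute these quantities, and we would like to run a learner that attains them.

The deterministic versions of both tasks can be solved in $n^{O(\log n)}$ time, and the evidence has been that little more is possible. Frances and Litman~\cite{FL98} showed that the two tasks are equivalent and are at least as hard as computing the VC Dimension, a LOGNP-complete problem~\cite{PY96}. Manurangsi and Rubinstein~\cite{MR17} ruled out some constant approximation factor under the Exponential Time Hypothesis (ETH). Manurangsi~\cite{Man23} then ruled out every factor $o(\log n)$ under Gap-ETH or the Strongish Planted Clique Hypothesis, which matches the trivial algorithm. As for efficient learners, the halving algorithm makes at most $\log|\C|$ mistakes, and the learners of~\cite{AADDF23,KS24} make a number of mistakes that is exponential in Littlestone's Dimension. Whether an efficient learner can be approximately optimal is asked in~\cite{FL98,MR17,Man23}. The last of these papers suggests twice the optimum as a target.

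The reduction in~\cite{Man23} has a notable feature: its YES instances have large Littlestone's Dimension \emph{because} they have large VC Dimension. It therefore leaves out the regime in which online learning differs most from PAC learning. Thresholds, halfspaces in a fixed dimension, and all other PAC-learnable families have bounded VC Dimension, while Littlestone's Dimension of their finite restrictions can be anywhere between a constant and $\Theta(\log n)$. The estimate $\log|\C|$ is already useless at VC Dimension one, as the class of singletons shows. This leads to the following question.

\begin{question}\label{q:main}
On classes of bounded VC Dimension, how well can the optimal mistake bound be approximated, and how nearly can it be attained, in polynomial time?
\end{question}

\subsection{Our Contributions}

We answer Question~\ref{q:main} for both tasks, and for both randomized and deterministic learners. Write $\Ldim(\C)$ and $\RL(\C)$ for the optimal deterministic and randomized mistake bounds. Our running times depend on the \emph{dual} VC Dimension $v^*$, which is the VC Dimension of the transposed matrix and is less than $2^{\VC(\C)+1}$~\cite{Ass83}. (Formal definitions are in Section~\ref{sec:prelim}.)

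Our main result is an approximation scheme for randomized learners.

\begin{theorem}\label{thm:ptas}
There is a deterministic algorithm that, given $\C$ and $\eps\in(0,1]$, runs in time $n^{O(v^*\eps^{-3}\log(2/\eps))}$ and outputs a number $\beta$ with
\[
\RL(\C)\le\beta\le(1+\eps)\RL(\C).
\]
It also outputs a randomized learner for $\C$ with expected mistake bound at most $\beta$, each of whose predictions is computed within the same time bound.
\end{theorem}

For deterministic learners we lose a factor of two. Here the algorithm finds strategies for both the learner and the adversary, and each certifies the quality of the other.

\begin{theorem}\label{thm:two}
Within the time bounds of Theorem~\ref{thm:ptas}, one can compute a complete mistake tree for $\C$ of some depth $D$, and a deterministic learner for $\C$ with mistake bound at most $(2+\eps)D$. In particular, $D\le\Ldim(\C)\le(2+\eps)D$.
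\end{theorem}

Both algorithms take polynomial time whenever $\eps$ and the VC Dimension are fixed, and they need no geometric or other structure. We are not aware of an earlier polynomial-time constant-factor guarantee for either task in this regime. Theorem~\ref{thm:two} shows that unbounded VC Dimension is essential to the hardness results of~\cite{Man23}. Conversely, those results show that our exponent has the right dependence on $v^*$. Indeed $v^*=O(\log n)$, and under the Strongish Planted Clique Hypothesis no constant factor is achievable in $n^{o(\log n)}$ time~\cite{Man23}.

The factor two enters our algorithm only through the inequality $\RL\le\Ldim\le2\RL$, so one might expect that it can be removed. Our second group of results shows that it cannot.

\begin{theorem}\label{thm:hard-approx}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. For every $\eps\in(0,1]$ there is a constant $v$ such that no polynomial-time algorithm approximates Littlestone's Dimension to within a factor $2-\eps$ on classes of VC Dimension at most $v$.
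\end{theorem}

\begin{theorem}\label{thm:hard-learn}
Assume $\mathrm{W}[1]\not\subseteq\mathrm{FPT/poly}$. For every $\eps\in(0,1]$ there is a constant $v$ such that no polynomial-time deterministic learner has mistake bound at most $(2-\eps)\Ldim(\C)$ for every given class $\C$ of VC Dimension at most $v$.
\end{theorem}

Thus, over all bounds on the VC Dimension, the threshold is exactly $1$ for randomized learners and exactly $2$ for deterministic ones. Theorem~\ref{thm:hard-learn} does not follow from Theorem~\ref{thm:hard-approx}: as observed in~\cite{Man23}, the equivalence of~\cite{FL98} between the two tasks does not preserve approximation.

\subsubsection{Chaining and List Decoding}

The algorithm replaces the domain by small nets, where the distance between two points is the number of remaining concepts that tell them apart. Concepts that are mislabeled by this rounding become separate subproblems. We organize these subproblems by scale, so that choosing one from a long list is always paid for by a large drop in the number of concepts. This gives a recursion of polynomial size.

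The nets are small by Haussler's packing lemma~\cite{Hau95}. Chaining over such nets is a classical technique, used for example in discrepancy theory by Matou\v{s}ek~\cite{Mat95}. Our learner is a weighted majority~\cite{LW94} over experts that split after a mistake, in the manner of Auer and Long~\cite{AL99}. The dual VC Dimension was used in online learning by Hanneke, Livni and Moran~\cite{HLM21}, for the different purpose of obtaining simple predictors. Our contribution is the recursion and the proof that it loses only a factor $1+\eps$.

The lower bounds start from Lin's hardness of approximating clique~\cite{Lin21}. We use a binary code that is list-decodable from almost half errors, so that each concept needs to check only a constant number of edges. This keeps the VC Dimension bounded. The link between list decoding and the factor two was found by Mossel and Umans~\cite{MU02}, for the VC Dimension of classes given by circuits. To pass from estimation to learning, we adapt the student--teacher argument of Kraj\'i\v{c}ek, Pudl\'ak and Takeuti~\cite{KPT91}.

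\subsection*{Organization}
Section~\ref{sec:prelim} collects definitions and the results that we cite. Section~\ref{sec:alg} contains the algorithm, along with an extension to sequences with label errors. Sections~\ref{sec:hard-approx} and~\ref{sec:hard-learn} prove the two lower bounds, and Section~\ref{sec:conclusion} discusses what is left.

\section{Preliminaries}\label{sec:prelim}

The domain $X$ and the class $\C\subseteq\{0,1\}^X$ are finite and nonempty, $n=|X|\cdot|\C|$, and $\log$ is to base two. An $r$-approximation of a quantity $Q$ is a number in $[Q/r,Q]$. For $V\subseteq\C$, $x\in X$ and $b\in\{0,1\}$, let $V_{x,b}=\{c\in V\mid c(x)=b\}$. We say that $x$ \emph{splits} $V$ if $V_{x,0}$ and $V_{x,1}$ are both nonempty.

\subsection{Mistake Bounds}

In each round, a learner sees a point $x$, announces $p\in[0,1]$, sees a label $b\in\{0,1\}$, and suffers loss $|p-b|$. As usual, $p$ stands for the probability of predicting $1$, so the total loss is the expected number of mistakes. The learner is \emph{deterministic} if $p$ always lies in $\{0,1\}$. A sequence of labeled points is \emph{realizable} by $V$ if some $c\in V$ agrees with all of it. A learner runs in \emph{polynomial time} if $p$ is computed in deterministic polynomial time from the matrix of the class, the past rounds, and $x$.

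\begin{definition}[\cite{Lit88,FHMM23}]
The mistake bound of a learner for $V\neq\emptyset$ is the supremum of its total loss over sequences realizable by $V$. We let $\RL(V)$ be the infimum of the mistake bound over all learners, and $\Ldim(V)$ its minimum over deterministic learners.
\end{definition}

A \emph{complete mistake tree} for $V$ is a complete binary tree with points at its internal nodes, in which every root-to-leaf path spells a sequence realizable by $V$. The largest depth of such a tree is $\Ldim(V)$~\cite{Lit88}. Rounding $p$ to the nearest bit at most doubles the loss, so
\[
\RL(V)\le\Ldim(V)\le2\RL(V)\qquad\text{and}\qquad\Ldim(V)\le\log|V|.
\]
Both quantities are monotone in $V$. We need one more property.

\begin{observation}\label{obs:step}
If $x$ splits $V$, then there is $p\in[0,1]$ with $\RL(V_{x,b})+|p-b|\le\RL(V)$ for both $b\in\{0,1\}$.
\end{observation}

\begin{proof}
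Take a learner with mistake bound at most $\RL(V)+\delta$, and let $p_\delta$ be its prediction when the first point is $x$. After seeing $(x,b)$, it is a learner for $V_{x,b}$ with mistake bound at most $\RL(V)+\delta-|p_\delta-b|$. Let $p$ be a limit point of $p_\delta$ as $\delta\to0$.
\end{proof}

\subsection{VC Dimension and Packing}

A set $S\subseteq X$ is \emph{shattered} if $\C$ induces all $2^{|S|}$ labelings of it, and $\VC(\C)$ is the largest size of a shattered set. The \emph{dual class} consists of the functions $c\mapsto c(x)$ on $\C$, one for each $x\in X$. We let $v^*$ be its VC Dimension, or $1$ if that is zero.

\begin{theorem}[Packing Lemma~\cite{Hau95}]\label{thm:packing}
Let $0<\delta\le1$, and let $P\subseteq\{0,1\}^m$ have VC Dimension at most $d$. If any two vectors of $P$ differ in at least $\delta m$ coordinates, then $|P|\le e(d+1)(2e/\delta)^d$. For $d\ge1$ this is at most $(30/\delta)^d$.
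\end{theorem}

\subsection{Parameterized Hypotheses}

The Clique problem asks whether a given $N$-vertex graph has a clique of a given size $\kappa$. Our two assumptions can be stated as follows.

\begin{assumption}[{$\mathrm{FPT}\ne\mathrm{W}[1]$}]
For no computable $f$ can Clique be solved in time $f(\kappa)N^{O(1)}$.
\end{assumption}

\begin{assumption}[{$\mathrm{W}[1]\not\subseteq\mathrm{FPT/poly}$}]
For no computable $f$ can Clique be solved by circuits of size $f(\kappa)N^{O(1)}$.
\end{assumption}

In the \emph{$B$-Gap Clique} problem, we must distinguish graphs that have a clique of size $\kappa$ (YES) from graphs in which every clique has size less than $\kappa/B$ (NO).

\begin{theorem}[\cite{Lin21}]\label{thm:lin}
For every constant $B\ge1$, there is a parameterized reduction from Clique to $B$-Gap Clique. Hence each assumption above implies the same statement for $B$-Gap Clique.
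\end{theorem}

\section{An Approximation Scheme via Chaining}\label{sec:alg}

We begin with an informal account. The exact recursion for the mistake bound tries all $|X|$ points at each of $T$ levels, where $T$ is proportional to the answer. Suppose that at a subclass $V$ we try only the points of a net, in which every point has a representative that agrees with it on all but a $1/q$ fraction of $V$. There are $q^{O(v^*)}$ of these. If $q=|\C|^{1/k}$ and $k$ is a small constant fraction of $T$, then the recursion has polynomial size.

This alone does not work. A deep mistake tree may involve a tiny fraction of the concepts, and the rounding may mislabel all of them. So we must also recurse on the mislabeled concepts. To do so cheaply, we round in steps, through nets of resolution $q^{-k},\dots,q^{-2},q^{-1}$. The concepts mislabeled by the step that ends at resolution $q^{-i}$ form one of $q^{O(iv^*)}$ possible sets, and this set is smaller than $V$ by a factor $q^i$. A nonempty set can shrink by a factor of at most $q^k$ in total, which has two consequences. First, the extra branching along any path multiplies to $|\C|^{O(v^*)}$. Second, at most $k$ of the $T$ steps on a path are of the new kind, and we will see that so few steps barely distort the estimate.

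\subsection{The Recursion}

Assume $|\C|\ge2$, as otherwise there is nothing to do. Fix
\[
L=\lceil10/\eps\rceil,\qquad\theta=\ln\frac{L}{L-1},\qquad\lambda=1+e^{-\theta}=2-\frac1L,\qquad\rho=\Big(\frac\lambda2\Big)^{2/(L+1)},
\]
and let $M=15L^3\lceil\log L\rceil$ and $\sigma=3+\ln M$. Since $L\ge10$, we have $\sigma\le5\lceil\log L\rceil$, and
\begin{equation}\label{eq:params}
\theta\le\frac1{L-1},\qquad\ln\frac1\rho\ge\frac1{L(L+1)},\qquad M\ge L(L+1)(2L+1)\sigma.
\end{equation}
The recursion has one further parameter, an integer $k\ge1$, which we choose in Section~\ref{sec:main-proof}. Given $k$, let $q=\lceil|\C|^{1/k}\rceil\ge2$ and $T=Mk$. Figure~\ref{fig:chain} describes how a subclass is decomposed.

\begin{figure}[h!]
\begin{framed}
\noindent\textbf{Chain Decomposition of a nonempty $V\subseteq\C$}

\smallskip\noindent For $x,y\in X$, let $\Delta(x,y)=\{c\in V\mid c(x)\ne c(y)\}$.
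\begin{enumerate}
\item For each $i\in[k]$, greedily choose a maximal set $N_i(V)\subseteq X$ in which any two points $y,y'$ satisfy $|\Delta(y,y')|\ge|V|/q^i$. For each $x\in X$, fix $\pi_i(x)\in N_i(V)$ with $|\Delta(x,\pi_i(x))|<|V|/q^i$.
\item The \emph{children of type $0$} are the sets $V_{y,b}$ for $y\in N_1(V)$ and $b\in\{0,1\}$.
\item For $1\le i<k$, the \emph{children of type $i$} are the sets $\Delta(y,\pi_i(y))$ for $y\in N_{i+1}(V)$.
\item For $x\in X$, let $x_k=\pi_k(x)$ and $x_i=\pi_i(x_{i+1})$ for $i=k-1,\dots,1$. For $b\in\{0,1\}$, define the list of children
\[
\Cover(V,x,b)=\big(V_{x_1,b},\ \Delta(x_2,x_1),\ \dots,\ \Delta(x_k,x_{k-1})\big).
\]
\end{enumerate}
\end{framed}
\caption{Chain Decomposition.}\label{fig:chain}
\end{figure}

\begin{observation}\label{obs:cover}
A child of type $i$ has at most $|V|/q^i$ elements. The sets in $\Cover(V,x,b)$ together contain $V_{x,b}$.
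\end{observation}

\begin{proof}
The first claim holds by the choice of $\pi_i$. For the second, let $c\in V_{x,b}$. Since $|\Delta(x,x_k)|<|V|/q^k\le1$, we have $c(x_k)=b$. If $c$ lies in no $\Delta(x_{i+1},x_i)$, then $c(x_1)=b$ as well.
\end{proof}

The \emph{recursion tree} has root $(\C,T)$. Below a node $(V,t)$ with $t\ge1$ are the nodes $(W,t-1)$, where $W$ ranges over the nonempty children of $V$. We give each node a weight. Let $H(V,0)=1$, and for $t\ge1$ let
\begin{equation}\label{eq:H}
H(V,t)=\max\Bigg\{1,\ \frac1\lambda\max_{x\in X}\sum_{b\in\{0,1\}}\ \sum_{W\in\Cover(V,x,b)}H(W,t-1)\Bigg\},
\end{equation}
with the convention $H(\emptyset,\cdot)=0$. Finally, let $J$ be the largest integer with $\rho^JH(\C,T)\ge1$. By~\eqref{eq:params},
\begin{equation}\label{eq:J}
0\le J\le L(L+1)\ln H(\C,T).
\end{equation}
We say that $k$ is \emph{sufficient} if $J<T$.

\subsection{Three Lemmas}

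We show in turn that the recursion is small, that its weights define a learner, and that the weights are not too large.

\begin{lemma}\label{lem:size}
If $k\le\log|\C|$, then the recursion tree, the weights $H$, and $J$ can be computed in time $n^{O(Mv^*)}$.
\end{lemma}

\begin{proof}
View the points of $N_i(V)$ as vectors in $\{0,1\}^V$. They have VC Dimension at most $v^*$, so Theorem~\ref{thm:packing} gives $|N_i(V)|\le(30q^i)^{v^*}\le q^{(i+5)v^*}$. Hence, for each $i\ge0$, a set has at most $q^{(i+7)v^*}$ children of type $i$.

By Observation~\ref{obs:cover} and $|\C|\le q^k$, the types along any path from the root sum to at most $k$. For each length up to $T$, there are at most $\binom{T+k}{k}\le2^{T+k}$ such sequences of types. Each sequence is followed by at most $q^{(k+7T)v^*}$ paths. So the tree has $q^{O(Mkv^*)}$ nodes. Since $k\le\log|\C|$, we have $q^k\le2^k|\C|\le|\C|^2$, and the number of nodes is $|\C|^{O(Mv^*)}$.

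Each node takes time polynomial in $n$ and $M$. The weights are rationals with polynomially many bits. A rational can be compared exactly with a power of $\rho$ by raising both to the power $L+1$.
\end{proof}

\begin{lemma}\label{lem:learner}
If $k$ is sufficient, then there is a learner for $\C$ with mistake bound at most $J/L$. Each prediction takes time polynomial in $n$, $M$ and the size of the recursion tree.
\end{lemma}

\begin{proof}
The learner keeps a counter $t$ and a multiset $\cM$ of sets $V$ for which $(V,t)$ is a node. Initially $t=T$ and $\cM=\{\C\}$. Its potential is $\Phi=\sum_{V\in\cM}H(V,t)$.

Suppose that $t\ge1$ and a point $x$ arrives. For $b\in\{0,1\}$, let $\cM_b$ consist of the nonempty sets in $\Cover(V,x,b)$ for all $V\in\cM$, with multiplicity, and let $\Phi_b=\sum_{W\in\cM_b}H(W,t-1)$. By~\eqref{eq:H}, $\Phi_0+\Phi_1\le\lambda\Phi$. The AM--GM inequality then gives
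\begin{equation}\label{eq:product}
\Phi_0\Phi_1\le(\lambda/2)^2\Phi^2=\rho^{L+1}\Phi^2.
\end{equation}
Let $j$ be the largest element of $\{1,\dots,L\}$ with $\Phi_0\le\rho^j\Phi$, or $j=0$ if there is none. The learner predicts $p=j/L$. If the label $b$ causes a positive loss, it replaces $\cM$ by $\cM_b$ and decreases $t$ by one. Otherwise it changes nothing.

We claim that a round with loss $\ell/L>0$ multiplies $\Phi$ by at most $\rho^\ell$. If $b=0$, then $\ell=j\ge1$, and the claim holds by the choice of $j$. If $b=1$, then $\ell=L-j\ge1$. In this case $\Phi_0>\rho^{j+1}\Phi$ by the maximality of $j$, so~\eqref{eq:product} gives $\Phi_1\le\rho^{L-j}\Phi$.

On a realizable sequence, Observation~\ref{obs:cover} ensures that the target concept always lies in a member of $\cM$, so $\Phi\ge1$. Thus, whenever the total loss so far is $S/L$, we have $\rho^SH(\C,T)\ge1$, which means $S\le J$. At most $S\le J<T$ updates have then taken place. Hence $t$ never reaches zero, and the learner is well defined.

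For efficiency, we store each distinct member of $\cM$ once, together with its multiplicity, which is at most $k^T$.
\end{proof}

We state the third lemma for a general function on the nodes, so that it can later be used to extract a mistake tree. Call a function $f\ge0$ on the nodes \emph{admissible} if the following hold at every node $(V,t)$ with $t\ge1$.
\begin{itemize}
\item[(a)] $f(W,t-1)\le f(V,t)$ for every nonempty child $W$ of $V$.
\item[(b)] For every $y\in N_1(V)$ that splits $V$, there is $p\in[0,1]$ with $f(V_{y,b},t-1)+|p-b|\le f(V,t)$ for both $b\in\{0,1\}$.
\end{itemize}
By monotonicity and Observation~\ref{obs:step}, the function $f(V,t)=\RL(V)$ is admissible.

\begin{lemma}\label{lem:weight}
For every admissible $f$, we have $\ln H(\C,T)\le\theta f(\C,T)+\sigma k$. If $k=1$, the term $\sigma k$ can be omitted.
\end{lemma}

\begin{proof}
Let $F=e^{\theta f}$ on nodes, and $F(\emptyset,\cdot)=0$. For every node $(V,t)$ with $t\ge1$ and every $y\in N_1(V)$,
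\begin{equation}\label{eq:F}
F(V_{y,0},t-1)+F(V_{y,1},t-1)\le\lambda F(V,t).
\end{equation}
If $y$ does not split $V$, this follows from (a). Otherwise it follows from (b), because $e^{-\theta p}+e^{-\theta(1-p)}$ is convex in $p$ and equals $\lambda$ at $p=0$ and $p=1$.

Let $\nu=\log_qM$ and $a=1+2/(M-1)$. We prove by induction on $t$ that
\[
H(V,t)\le a^t\,|V|^\nu F(V,t).
\]
The right-hand side is at least $1$. This handles $t=0$, as well as the first term of the maximum in~\eqref{eq:H}. Now let $t\ge1$, fix $x\in X$, and write $Q=a^{t-1}|V|^\nu F(V,t)$. By induction and~\eqref{eq:F}, the two children of type $0$ in~\eqref{eq:H} contribute at most $\lambda Q$ together. A child $W$ of type $i\ge1$ has $|W|^\nu\le M^{-i}|V|^\nu$, so by induction and (a) it contributes at most $M^{-i}Q$. Each type $i\geq 1$ occurs twice. Therefore the double sum in~\eqref{eq:H} is at most
\[
\Big(\lambda+2\sum_{i\ge1}M^{-i}\Big)Q=\Big(\lambda+\frac2{M-1}\Big)Q\le\lambda aQ,
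\]
which completes the induction.

At the root, $a^T\le e^{2Mk/(M-1)}\le e^{3k}$ and $|\C|^\nu\le M^k$. This gives the first claim. If $k=1$, all children have type $0$, and the same induction gives $H\le F$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ptas} and~\ref{thm:two}}\label{sec:main-proof}

It remains to choose $k$. It must be large enough to be sufficient, yet small enough that the error term $\sigma k$ is negligible. The first sufficient value has both properties.

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
The algorithm tries $k=1,2,\dots$ until it finds a sufficient value. It then outputs $\beta=J/L$ and the learner of Lemma~\ref{lem:learner}. Write $R=\RL(\C)$.

If $k$ is not sufficient, then~\eqref{eq:J} and Lemma~\ref{lem:weight} give $Mk\le J\le L(L+1)(\theta R+\sigma k)$. By~\eqref{eq:params}, this implies $(2L+1)\sigma k\le\theta R+\sigma k$, that is, $\sigma k\le\theta R/(2L)$. So the search stops. From now on let $k$ be the value at which it stops. If $k\ge2$, then $k-1$ was not sufficient, and hence
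\begin{equation}\label{eq:k}
\sigma k\le2\sigma(k-1)\le\theta R/L.
\end{equation}

\noindent\textbf{(Running Time)} We have $k\le\max\{1,R\}\le\log|\C|$. So Lemma~\ref{lem:size} applies to every value tried, and $M=O(\eps^{-3}\log(2/\eps))$.

\smallskip
\noindent\textbf{(Approximation Ratio)} Lemma~\ref{lem:learner} gives $R\le\beta$. For every admissible $f$, Lemma~\ref{lem:weight} gives $\ln H(\C,T)\le\theta(f(\C,T)+R/L)$, directly if $k=1$ and by~\eqref{eq:k} if $k\ge2$. Together with~\eqref{eq:params} and~\eqref{eq:J}, this yields
\begin{equation}\label{eq:final}
\beta\le\frac{L+1}{L-1}\Big(f(\C,T)+\frac RL\Big).
\end{equation}
Taking $f=\RL$, we get $\beta\le\frac{(L+1)^2}{L(L-1)}R\le(1+4/L)R\le(1+\eps)R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We use the same recursion tree. Let $f(V,0)=0$. For $t\ge1$, let $f(V,t)$ be the largest of the following numbers:
\begin{itemize}
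\item $f(W,t-1)$, for a nonempty child $W$ of $V$;
\item $1+\min_bf(V_{y,b},t-1)$, for a point $y\in N_1(V)$ that splits $V$.
\end{itemize}
Working upwards, we compute with each value a complete mistake tree for $V$ of depth $f(V,t)$. In the first case we reuse the tree of $W$. In the second we truncate the two trees to equal depth and join them under $y$. Let $D=f(\C,T)$.

The function $f$ is admissible: in (b), take $p\in\{0,1\}$ to be the label whose side has the larger value. So~\eqref{eq:final} and $R\le\beta$ give
\[
D\ge\Big(\frac{L-1}{L+1}-\frac1L\Big)\beta\ge\Big(1-\frac3L\Big)\beta.
\]
Rounding the predictions of the learner from Theorem~\ref{thm:ptas} gives a deterministic learner with at most $2\beta\le2D/(1-3/L)\le(2+\eps)D$ mistakes.
\end{proof}

\subsection{Sequences with Label Errors}

Realizability is not essential. For an integer $s\ge0$, let $\RL_s(\C)$ be the optimal randomized mistake bound over sequences on which some concept errs at most $s$ times. It satisfies $\RL_s(\C)\ge s$~\cite{FHMM23}.

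\begin{theorem}
For every given $s$, Theorem~\ref{thm:ptas} holds with $\RL_s$ in place of $\RL$, up to factors in the running time that are polynomial in $\log(s+2)$ and the number of rounds.
\end{theorem}

\begin{proof}
Multiplicative weights over $\C$, with multiplier $1-1/L$, has loss at most $L(\theta s+\ln|\C|)$~\cite{LW94,FS97}. If $s\ge L^2\ln|\C|$, this is at most $(1+3/L)s$, and we output that number and that learner. Otherwise, the same bound shows that $R:=\RL_s(\C)\le2L^2\ln|\C|$.

In this case, let every concept in a node carry a \emph{budget}, equal to $s$ at the root. The child of type $0$ for $(y,b)$ now lowers by one the budget of each concept with $c(y)\ne b$, and deletes the concept if its budget becomes negative. Children of the other types are the same sets as before, with unchanged budgets. Define $\RL$ of a node as the optimal mistake bound over sequences on which some concept of the node stays within its budget.

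This function is admissible, by monotonicity and the proof of Observation~\ref{obs:step}. Lemmas~\ref{lem:size} and~\ref{lem:weight} hold with the same proofs. In Lemma~\ref{lem:learner}, the invariant becomes that some member of $\cM$ contains the target $c$ with a budget of at least $s$ minus its errors so far. An update preserves this. Either $c$ lies in some $\Delta(x_{i+1},x_i)$ and keeps its budget there, or $c(x_1)=c(x)$ and the child of type $0$ charges $c$ exactly when it errs.

The proof of Theorem~\ref{thm:ptas} now applies, provided that $k\le\log|\C|$. For $k\ge2$ this follows from~\eqref{eq:k}, which gives $k\le\theta R/(L\sigma)\le\frac{2L}{(L-1)\sigma}\ln|\C|\le\log|\C|$.
\end{proof}

\section{Hardness of Approximation Below Two}\label{sec:hard-approx}

We now prove Theorem~\ref{thm:hard-approx}. In our classes, the adversary reveals a string $w$ block by block, and has to name a vertex of a graph $G$ with each block. If the vertices form a clique, it is free to reveal any string, and so it can contradict every prediction. Otherwise it soon names two non-adjacent vertices. From then on it must keep $w$ away from a codeword associated with this pair. A learner that predicts the complement of that codeword is wrong on only about half of the bits.

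\subsection{Block Classes}

Both lower bounds use classes of the following form.

\begin{definition}
Let $K,B,h$ be positive integers and $Z$ a finite set of \emph{tags}. The domain consists of all tuples $(i,u,j,z)$ with $i\in[K]$, $u\in(\{0,1\}^B)^{i-1}$, $j\in[B]$ and $z\in Z$. Let $w=(w_1,\dots,w_K)\in(\{0,1\}^B)^K$, and let $\phi$ be a partial function from $[K]$ to $Z$ that is defined on at most $h$ blocks. The concept $c_{w,\phi}$ has value $1$ at $(i,u,j,z)$ if and only if
\[
u=(w_1,\dots,w_{i-1}),\qquad w_{i,j}=1,\qquad\text{and}\qquad\phi(i)\text{ is undefined or equal to }z.
\]
A \emph{$(K,B,h)$-block class} is the set of concepts given by a nonempty family of pairs $(w,\phi)$.
\end{definition}

\begin{lemma}\label{lem:vc}
The VC Dimension of a $(K,B,h)$-block class is bounded by a function of $B$ and $h$ alone.
\end{lemma}

\begin{proof}
Let $S\ne\emptyset$ be shattered, and let $x=(i,u,j,z)\in S$ have the largest block index. The concepts with value $1$ at $x$ induce $2^{|S|-1}$ labelings of $S$, and all of them have $(w_1,\dots,w_{i-1})=u$. The labeling induced by such a concept is determined by $w_i$ and by the following data: the at most $h$ blocks that occur in $S$ and on which $\phi$ is defined, and for each of them, the tag occurring in $S$ (if any) that equals its $\phi$-value. Hence $2^{|S|-1}\le2^B(|S|+1)^{2h}$, which bounds $|S|$.
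\end{proof}

An adversary may present points in any order. The next lemma lets us ignore this freedom. A \emph{guessing rule} receives a sequence of triples $(i,u,z)$ with strictly increasing $i$, and answers each with a guess $g_i\in\{0,1\}^B$. The sequence is \emph{consistent} with $(w,\phi)$ if every triple has $u=(w_1,\dots,w_{i-1})$, and has $z=\phi(i)$ whenever $\phi(i)$ is defined. The \emph{cost} of the rule is the sum of the Hamming distances $\dist(g_i,w_i)$ over the blocks that it receives.

\begin{lemma}\label{lem:rule}
Let $\C$ be a $(K,B,h)$-block class. Suppose that a guessing rule has cost at most $\Gamma$ for every pair $(w,\phi)$ of the family and every sequence consistent with it. Then $\Ldim(\C)\le\Gamma+K+4Bh$.
\end{lemma}

\begin{proof}
Fix a target $c_{w,\phi}$. The learner keeps an index $i_0$, initially $0$, such that it knows all blocks of $w$ before $i_0$. It also keeps a table with a row of $B$ bits for each block up to $i_0$. It answers repeated points from memory, and treats a new point $(i,u,j,z)$ as follows.
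\begin{enumerate}
\item If $i>i_0$, predict $0$. If this is a mistake, then $(i,u,z)$ is consistent with $(w,\phi)$. In that case, pass the triple to the rule and write $g_i$ in row $i$. For each block $i'$ with $i_0\le i'<i$, write $w_{i'}$, which is now known, in row $i'$. Then set $i_0=i$.
\item If $i\le i_0$ and $u\ne(w_1,\dots,w_{i-1})$, predict $0$.
\item Otherwise, predict entry $(i,j)$ of the table, and flip that entry after a mistake.
\end{enumerate}
Case 1 causes at most $K$ mistakes, and Case 2 causes none. Consider Case 3 for a fixed entry $(i,j)$.

If $\phi(i)$ is undefined, the true label is always $w_{i,j}$. So there is at most one mistake, and only if the rule received block $i$ and $g_{i,j}\ne w_{i,j}$. These mistakes number at most $\Gamma$ in total.

If $\phi(i)$ is defined, then at most one point for this entry has label $1$, so the learner wrongly predicts $0$ at most once. Each wrong prediction of $1$ resets the entry to $0$. The entry is set to $1$ at most three times: by $g_i$, by $w_i$, and by a flip. This gives at most four mistakes for each of at most $Bh$ entries.
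\end{proof}

Finally, we need a standard list-decodable code, obtained from the Gilbert--Varshamov and Johnson bounds.

\begin{lemma}\label{lem:code}
Let $B\ge2$ and let $I$ be a set with $|I|<e^{2\kappa/B^3}$. In time $2^{O(\kappa B)}$ one can construct $E:I\to\{0,1\}^{\kappa B}$ such that the set
\[
\List(w):=\{a\in I\mid w\text{ agrees with }E(a)\text{ in at least }\kappa B/2+\kappa\text{ positions}\}
\]
has size at most $B^2/2$ for every $w\in\{0,1\}^{\kappa B}$, and is empty for some $w$.
\end{lemma}

\begin{proof}
Write $\Lambda=\kappa B$ and $\eta=1/B$, and view strings as $\pm1$ vectors. By Hoeffding's inequality, a random string has inner product greater than $2\eta^2\Lambda$ with a given string with probability at most $e^{-2\eta^4\Lambda}<1/|I|$. So we can greedily choose $|I|+1$ strings with pairwise inner products at most $2\eta^2\Lambda$. Let the first $|I|$ of them be the codewords.

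We have $a\in\List(w)$ if and only if $\langle w,E(a)\rangle\ge2\eta\Lambda$. Hence the last string has an empty list. If $|\List(w)|=\ell$, then the Cauchy--Schwarz inequality, applied to $w$ and $\sum_{a\in\List(w)}E(a)$, gives $(2\eta\ell\Lambda)^2\le\Lambda(\ell\Lambda+2\eta^2\ell^2\Lambda)$. Therefore $\ell\le1/(2\eta^2)$.
\end{proof}

For this section and the next, fix $B=\lceil20/\eps\rceil$ and $m=B^3$. Let $I$ be the disjoint union of $[m]$ and the set of pairs $\binom{[\kappa]}{2}$. (The part $[m]$ is used only in Section~\ref{sec:hard-learn}.) We assume that $\kappa\ge4B^3$ and that $\kappa$ is large enough for Lemma~\ref{lem:code}, since bounded $\kappa$ can be handled by brute force. Let $\Test(w)\subseteq[\kappa]$ be the union of the pairs in $\List(w)$, so that $|\Test(w)|\le B^2$.

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard-approx}]
Let $(G,\kappa)$ be an instance of $B$-Gap Clique on the vertex set $[N]$. Define a $(\kappa,B,B^2)$-block class $\C$ with tags $Z=[N]$. Its family consists of all $(w,\phi)$ such that $\phi$ has domain $\Test(w)$, and $\phi(i)$ is adjacent to $\phi(i')$ for every pair $\{i,i'\}\in\List(w)$. The family is nonempty because some list is empty. The matrix of $\C$ can be written in time $2^{O(\kappa)}N^{O(1)}$, with constants depending on $\eps$. By Lemma~\ref{lem:vc}, $\VC(\C)$ is bounded by a function of $\eps$.

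\smallskip
\noindent\textbf{(Completeness)} Let $z_1,\dots,z_\kappa$ form a clique. The adversary presents the points $(i,u,j,z_i)$ in order of $(i,j)$, where $u$ consists of its answers in earlier blocks, and contradicts every prediction. Let $w$ be the string of its answers. The sequence is realized by $c_{w,\phi}$ with $\phi(i)=z_i$ on $\Test(w)$. Hence $\Ldim(\C)\ge\kappa B$.

\smallskip
\noindent\textbf{(Soundness)} Suppose that every clique has size less than $\kappa/B$. Consider the following \emph{conflict rule}. It guesses arbitrarily as long as the tags that it has received are pairwise adjacent (and in particular distinct). As soon as two blocks $i,i'$ have non-adjacent tags, it fixes this pair. For the current block and all later ones, it guesses the complement of the corresponding block of $E(\{i,i'\})$.

There are fewer than $\kappa/B$ arbitrary guesses, so they cost at most $\kappa$. If $\{i,i'\}$ were in $\List(w)$, then by consistency the two tags would be $\phi(i)$ and $\phi(i')$, which are adjacent. So $\{i,i'\}\notin\List(w)$. The remaining guesses are wrong only where $w$ agrees with $E(\{i,i'\})$, so they cost less than $\kappa B/2+\kappa$. The conflict rule therefore has cost at most $\kappa B/2+2\kappa$. By Lemma~\ref{lem:rule},
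\[
\Ldim(\C)\le\kappa B/2+3\kappa+4B^3\le\Big(\frac12+\frac4B\Big)\kappa B.
\]

Since $(2-\eps)(1/2+4/B)<1$, a $(2-\eps)$-approximation distinguishes the two cases. If it ran in polynomial time, Theorem~\ref{thm:lin} would give $\mathrm{FPT}=\mathrm{W}[1]$.
\end{proof}

\section{Hardness of Deterministic Learning Below Two}\label{sec:hard-learn}

The conflict rule is efficient, so the classes above do not suffice for Theorem~\ref{thm:hard-learn}. We now hide from the learner which codeword it should use. We take $m$ graphs and repeat the construction for $B$ stages. A graph becomes \emph{active} once the string of some stage comes close to its codeword, and all later stages check all active graphs. A learner that knows of a NO graph can threaten to activate it, and thereby avoids almost half of the mistakes. Conversely, a learner that avoids so many mistakes must point to that graph.

\subsection{A Multi-Stage Class}

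Let $G_1,\dots,G_m$ be graphs on $[N]$. We define a $(B\kappa,B,B^3)$-block class $\C(G_1,\dots,G_m)$ with tags $Z=[N]^m$. Its blocks are indexed by $(r,i)\in[B]\times[\kappa]$ in lexicographic order, and we call $r$ the \emph{stage}. Write $w=(w^1,\dots,w^B)$ with $w^r\in\{0,1\}^{\kappa B}$. The set of indices that are active in stage $r$ is
\[
A_r=[m]\cap\bigcup_{r'<r}\List(w^{r'}).
\]
The family consists of all $(w,\phi)$ that satisfy the following conditions.
\begin{itemize}
\item $\phi$ is defined exactly on the blocks $(r,i)$ with $i\in\Test(w^r)$.
\item For every stage $r$, pair $\{i,i'\}\in\List(w^r)$ and index $a\in A_r$, the $a$-th coordinates of $\phi(r,i)$ and $\phi(r,i')$ are adjacent in $G_a$.
\end{itemize}
As before, the family is nonempty, the matrix can be written in time $2^{O(\kappa)}N^{O(1)}$, and the VC Dimension is bounded by a function of $\eps$.

\begin{lemma}\label{lem:one-no}
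If some $G_a$ is a NO instance of $B$-Gap Clique, then $\Ldim(\C(G_1,\dots,G_m))\le(1/2+5/B)\kappa B^2$.
\end{lemma}

\begin{proof}
We give a guessing rule, which may depend on $a$. On receiving a block of stage $r$, it computes $A_r$ from the prefix $u$.

If $a\in A_r$, it follows the conflict rule for $G_a$ on the $a$-th coordinates of the tags, starting afresh in each stage. By the soundness analysis above, such a stage costs at most $\kappa B/2+2\kappa$.

If $a\notin A_r$, it guesses the complement of the corresponding block of $E(a)$. Such a stage costs at most $\kappa B/2+\kappa$ unless $a\in\List(w^r)$. The exception occurs at most once, because $a$ is active afterwards, and it costs at most $\kappa B$.

The total cost is at most $\kappa B^2/2+3\kappa B$. Lemma~\ref{lem:rule} adds $B\kappa+4B^4\le2\kappa B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard-learn}}

\begin{proof}
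Suppose that a polynomial-time deterministic learner $\A$ has mistake bound at most $(2-\eps)\Ldim$ on all of these classes. By imposing a time limit, we may assume that it outputs a bit in polynomial time on every input. Fix $N$ and $\kappa$. Let $Y$ be the set of YES graphs on $[N]$, and fix an ordered $\kappa$-clique in each of them.

Given $G_1,\dots,G_m$, a \emph{teacher} plays against $\A$ on $\C(G_1,\dots,G_m)$ as follows. At the start of stage $r$, it computes $A_r$ from its answers so far, and \emph{requests} the fixed clique of $G_a$ for every $a\in A_r$. For block $(r,i)$, it forms the tag $z$ in which $z_a$ is the $i$-th vertex of that clique if $a\in A_r$, and $z_a=1$ otherwise. It presents the $B$ points of the block that have this tag and have its earlier answers as their prefix, and it contradicts every prediction. Until index $a$ is requested, the game can be simulated without knowing a clique of $G_a$. We make two observations.

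\begin{enumerate}
\item \emph{If all graphs are in $Y$, then at most $m/2$ indices are requested.} Indeed, $|A_B|\le B\cdot B^2/2=m/2$.
\item \emph{If $G_a$ is a NO instance and the other graphs are in $Y$, then $a$ is requested.} Otherwise the teacher completes all $B$ stages. Its sequence is then realized by $c_{w,\phi}$, where $w$ is the string of its answers and $\phi$ takes the values of its tags. So $\A$ makes $\kappa B^2$ mistakes on a realizable sequence. This contradicts Lemma~\ref{lem:one-no}, because $(2-\eps)(1/2+5/B)<1$.
\end{enumerate}

A \emph{hint} consists of an index $a$ and of graphs $G_{a'}\in Y$ for all $a'\ne a$, with their fixed cliques. The hint \emph{accepts} a graph $G$ if the game with $G_a=G$ ends without a request for $a$. This can be checked in time $2^{O(\kappa)}N^{O(1)}$.

\smallskip
\noindent\textbf{(Completeness)} Let $Y'\subseteq Y$ be nonempty. Draw $G_1,\dots,G_m$ from $Y'$ and $a$ from $[m]$, uniformly and independently. By the first observation, $a$ is not requested with probability at least $1/2$. Fixing $a$ and the other $m-1$ graphs suitably, we obtain a hint that accepts at least half of $Y'$. Start with $Y'=Y$, and repeatedly remove the accepted graphs. Since $|Y|\le2^{N^2}$, we get at most $N^2+1$ hints such that every YES graph is accepted by one of them.

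\smallskip
\noindent\textbf{(Soundness)} By the second observation, no hint accepts a NO graph.

\smallskip
Hard-wiring these hints gives circuits of size $2^{O(\kappa)}N^{O(1)}$ for $B$-Gap Clique. By Theorem~\ref{thm:lin}, this implies $\mathrm{W}[1]\subseteq\mathrm{FPT/poly}$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have shown that the strong inapproximability of Littlestone's Dimension disappears once the VC Dimension is bounded. The optimal randomized mistake bound can then be estimated and attained to within $1+\eps$. The optimal deterministic bound can be estimated and attained to within $2+\eps$, and under standard assumptions no smaller constant works for all bounds on the VC Dimension.

Our running time is $n^{O_\eps(v^*)}$, and $v^*$ can be exponential in the VC Dimension. We do not know whether the same ratios can be reached with an exponent that is polynomial in the VC Dimension. In the other direction, the VC Dimension of our hard classes grows as $\eps\to0$. A particular small value, such as two, may therefore allow a ratio below $2$.

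It would also be interesting to apply the chain decomposition to other sequential quantities. A natural candidate is the minimax regret for a given horizon. Our scheme approximates the optimal total loss in the presence of label errors, but a $(1+\eps)$-approximation of the regret alone is a finer requirement.

\end{document}
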